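\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\thetas}{\theta^\ast}
\newcommand{\ttheta}{\widetilde\theta}
\newcommand{\btheta}{\bar\theta}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Simultaneous Inference from Three Machines:\\ Distributed Bootstrap with a Fixed Number of Gradients}
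\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the \texttt{k-grad} bootstrap of \citet{ycc20} can be made consistent while the number $k$ of machines stays fixed. We show that three machines suffice as the dimension $d$ grows, once the multipliers are centered and scaled to unit length. If the coordinate variances of the estimator differ by a factor of at most $\kappa$, this holds whenever the largest eigenvalue of its correlation matrix is at most $d^\mu$ with $\mu<1/(1+\kappa)$. Above this exponent, no method based on a fixed number of local gradients is uniformly consistent. The calibration error is $O((\log d)^{-(k-2)/4})$, which is minimax optimal for $\kappa>2$. For well-conditioned correlation matrices, two machines suffice, by some method, if and only if $\kappa\le2$. Consistency with three machines carries over to linear and generalized linear models after one round of communication.
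\end{abstract}

\section{Introduction}

\subsection{Background}

When data are spread over $k$ machines, fitting a model already requires each machine to send a gradient to a master node. \citet{ycc20} observed that these $k$ vectors can also calibrate simultaneous confidence intervals for the $d$ parameters. Their \texttt{k-grad} bootstrap attaches one Gaussian multiplier to each gradient and needs no further communication. They proved its validity for $k=d^{\gamma_k}$ with $\gamma_k>3$.

They also found that the method performs poorly for $k=2$ or $3$, and attributed this to having too few multipliers to reproduce the variance. Their remedy, \texttt{n+k-1-grad}, brings in the individual observations stored on the master. The diagnosis is plausible. Three centered gradients give a covariance estimate of rank two, with two degrees of freedom for each variance.

A critical value, however, is a single number, and estimating it need not require estimating any entry of the covariance matrix. This leads to our question: \emph{do two or three local gradients already determine the simultaneous critical value?}

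\subsection{Our Contributions}

We find that in high dimensions three gradients do, and that two in general do not. The method is \texttt{k-grad} with the multiplier vector normalized to a sphere.
\begin{itemize}
\item The spherical version is consistent for every fixed $k\ge3$ as $d\to\infty$. In particular, a bootstrap for a Gaussian mean can be consistent with a sample of size three.
\item We identify the exact power of $d$ that the largest eigenvalue of the correlation matrix may reach. For equal variances the threshold is $\sqrt d$. Beyond it, no fixed number of gradients is enough for any method.
\item We obtain the minimax rate $(\log d)^{-(k-2)/4}$ below the threshold when the variance ratio exceeds $2$, and the rate $k^{-1/2}$ above the threshold. The same bootstrap attains both, without tuning.
\item We settle the case of two machines for well-conditioned correlation matrices: consistent calibration is possible exactly when the variance ratio is at most $2$.
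\end{itemize}

\subsection{Related Works}

The closest results are those of \citet{ycc20} and their extension to sparse models \citep{ycc22}. Both need $k\to\infty$ for \texttt{k-grad}. The general theory of bootstrapping maxima \citep{cck13,cck17,cckk22} likewise needs the number of resampled vectors to exceed a power of $\log d$. \citet{koike24} found another benefit of high dimension, namely second-order accuracy without studentization, again for growing samples.

Several methods are valid with a fixed number of vectors. They include $t$-tests and sign-change tests with few clusters \citep{im10,crs17}, the resampling bounds of \citet{abr10}, and rotation tests \citep{langsrud05}. Their guarantees concern the level and do not say that the oracle critical value is recovered. Spherical weights are not our invention: they underlie rotation tests, and \citet{gf23} use a spherical bootstrap together with a consistent covariance estimate. To our knowledge, consistency at a fixed sample size and the accompanying thresholds and rates are new.

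Our upper bound rests on noise sensitivity \citep{bks99}, which we prove by the hypercontractive method of \citet{talagrand94} and \citet{chatterjee08}. The passage to non-Gaussian data uses the two-replicate device of \citet{hoeffding52}. The two-machine estimator is a polynomial extrapolation in the spirit of \citet{gt56} and \citet{wy19}. A variance ratio of $2$ also marks a change of regime in the detection of sparse heteroscedastic mixtures \citep{cjj11}.

\subsection{Notations}

We put $\ell=\log d$, with $d\ge3$, and take limits as $d\to\infty$. For a matrix, $\|\cdot\|_2$ is the spectral norm. The standard normal tail is $\bar\Phi$, and $\ominus$ is the symmetric difference. The symbols $a\lesssim b$, $a\asymp b$ and $a\ll b$ mean $a=O(b)$, $a\lesssim b\lesssim a$ and $a=o(b)$. Positive constants $c,C$ may change between lines and may depend on the parameters held fixed in a statement, but never on $d$ or $n$.

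\section{Methodology}

Let $\cL(\theta;Z)$ be a smooth convex loss, and let $\thetas\in\R^d$ minimize its expectation. Define the influence function and its covariance by
$$\bh=-\{\Ee\nabla^2\cL(\thetas;Z)\}^{-1}\nabla\cL(\thetas;Z),\qquad \Omega=\cov(\bh).$$
We always assume that $\Omega$ has a positive diagonal, and we denote its correlation matrix by $R$. Let $F=F_\Omega$ be the distribution function of $\|Y\|_\infty$ for $Y\sim\cN(0,\Omega)$. It is continuous and strictly increasing on $[0,\infty)$. The oracle critical value for coverage $\alpha\in(0,1)$ is $c_\Omega(\alpha)=F^{-1}(\alpha)$.

\subsection{Distributed Data Processing}

Machine $j\in\{1,\dots,k\}$ holds $n$ of the $N=nk$ i.i.d.\ observations $Z_{ij}$, and machine $1$ is the master. Write $\cL_j(\theta)=n^{-1}\sum_i\cL(\theta;Z_{ij})$ and $\cL_N=k^{-1}\sum_j\cL_j$. As in \citet{ycc20}, we estimate $\thetas$ by $\tau\ge1$ rounds of the CSL iteration \citep{jly19}:
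$$\ttheta^{(0)}=\arg\min_\theta\cL_1(\theta),\qquad \ttheta^{(t)}=\ttheta^{(t-1)}-\nabla^2\cL_1(\ttheta^{(t-1)})^{-1}\nabla\cL_N(\ttheta^{(t-1)}).$$
Put $\ttheta=\ttheta^{(\tau)}$, $\btheta=\ttheta^{(\tau-1)}$ and $T=\|\sqrt N(\ttheta-\thetas)\|_\infty$. After the last round the master holds $\tT=\nabla^2\cL_1(\btheta)^{-1}$, the gradients $\bg_j=\nabla\cL_j(\btheta)$, and their average $\bar\bg$.

\subsection{The Spherical \texttt{k-grad} Bootstrap}

Given i.i.d.\ $\cN(0,1)$ multipliers $\epsilon_1,\dots,\epsilon_k$ with average $\bar\epsilon$, the \texttt{k-grad} statistic is $\overline W=\|\tT k^{-1/2}\sum_j\epsilon_j\sqrt n(\bg_j-\bar\bg)\|_\infty$. We use instead
\begin{equation}\label{eq:W}
W=\Big\|\tT\sum_{j=1}^k w_j\sqrt n(\bg_j-\bar\bg)\Big\|_\infty,\qquad w_j=\frac{\epsilon_j-\bar\epsilon}{\{\sum_{j'}(\epsilon_{j'}-\bar\epsilon)^2\}^{1/2}}.
\end{equation}
Thus $w$ is uniform on the unit sphere of the hyperplane $\{\sum_jw_j=0\}$. With $P_w$ denoting probability given the data, set
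$$\widehat F_k(t)=P_w(W\le t),\qquad c_W(\alpha)=\inf\{t:\widehat F_k(t)\ge\alpha\}.$$
The master returns the intervals $\ttheta_l\pm N^{-1/2}c_W(\alpha)$, $l=1,\dots,d$.

The two statistics are related by $\overline W=(\chi^2_{k-1}/k)^{1/2}W$ with independent factors. The first factor does not concentrate when $k$ is fixed, and removing it is our only change.

To see why this can be enough, take $k=3$. Then $w$ runs over a circle, and $W$ is the support function of the convex hull of $2d$ points in a plane. Turning $w$ through a large multiple of $\ell^{-1/2}$ radians typically changes the maximizing coordinate and yields a nearly independent maximum. The circle therefore carries about $\ell^{1/2}$ nearly independent replicates of $T$. For general $k$ the sphere carries about $\ell^{(k-2)/2}$ of them.

\subsection{Measuring Calibration}\label{sec:risk}

We study optimality in the \emph{Gaussian location model}: $Z\sim\cN(\thetas,\Omega)$ and $\cL(\theta;Z)=\|Z-\theta\|_2^2/2$. Here $\tT=I$, the estimator $\ttheta$ is the overall mean, and the gradients of machine $j$ reveal exactly its local mean $\bar Z_j$, however many rounds are used. A \emph{gradient procedure} $\hat c$ is any measurable, possibly randomized, function of $\bar Z_1,\dots,\bar Z_k$. Its risk over a class $\cG$ of covariance matrices is
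\begin{equation}\label{eq:risk}
\cR(\hat c;\cG)=\sup_{\thetas\in\R^d,\ \Omega\in\cG}\Ee\,|F_\Omega(\hat c)-\alpha|.
\end{equation}
If $\hat c$ depends only on differences between the local means, as $c_W(\alpha)$ does, it is independent of $T$. The expectation in \eqref{eq:risk} then equals $P(\{T\le\hat c\}\ominus\{T\le c_\Omega(\alpha)\})$, the probability of disagreeing with the oracle, and so it bounds the coverage error. Coverage alone would be too weak a criterion, since choosing $\hat c\in\{0,\infty\}$ by a coin toss achieves it exactly.

For $\kappa,\Lambda,M\ge1$, we consider the classes
\begin{align*}
\cG(\kappa,\Lambda)&=\{\Omega:\ 1\le\Omega_{ll}\le\kappa\text{ for all }l,\ \lmax(R)\le\Lambda\},\\
\cG^\circ(\kappa,M)&=\{\Omega\in\cG(\kappa,M):\ \lmin(R)\ge1/M\}.
\end{align*}
The first class allows singular matrices. As the bootstrap is scale equivariant, only the ratio $\kappa$ of the variances matters for it.

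\section{Theoretical Results}

Section~\ref{sec:over} summarizes the results. Sections~\ref{sec:gauss} and~\ref{sec:lower} treat the Gaussian location model, and Sections~\ref{sec:lm} and~\ref{sec:glm} treat regression. All proofs are in the appendix.

\subsection{An Overview}\label{sec:over}

Table~\ref{tab} lists the least fixed $k\ge2$ for which the minimax risk tends to zero. Spherical \texttt{k-grad} attains the rates in the first three rows. The last row uses a different estimator.

\begin{table}[ht]
\centering
\caption{Machines needed by gradient procedures in the Gaussian location model.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Class & Parameters & Least $k$ & Minimax risk as $d\to\infty$\\
\midrule
$\cG(\kappa,d^\mu)$ & $\mu>1/(1+\kappa)$ & none & $\asymp k^{-1/2}$\\
$\cG(\kappa,d^\mu)$ & $0\le\mu<1/(1+\kappa)$, $\kappa>2$ & $3$ & $\asymp(\log d)^{-(k-2)/4}$\\
$\cG(\kappa,d^\mu)$ & $0\le\mu<1/(1+\kappa)$, $\kappa\le2$ & at most $3$ & $\lesssim(\log d)^{-(k-2)/4}$\\
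$\cG^\circ(\kappa,M)$ & $\kappa\le2$ & $2$ & $o(1)$, and $\lesssim d^{-c}$ if $\kappa<2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gaussian Location Model}\label{sec:gauss}

Our first result holds for every covariance and explains the special role of three machines.

\begin{theo}[any covariance]\label{th:any}
In the Gaussian location model, $\Ee\widehat F_k(t)=F(t)$. For $t>0$, let $v_k(t)=\var\widehat F_k(t)/\{F(t)(1-F(t))\}$. Then $v_2(t)=1$, and for $k\ge3$,
\begin{equation}\label{eq:three}
v_3(t)^{k-2}\le v_k(t)\le\min\Big\{v_3(t),\frac1{k-1}\Big\}.
\end{equation}
Moreover, $\Ee|F(c_W(\alpha))-\alpha|\le\sqrt{2/(k-1)}$ for all $\alpha$ and all $k\ge2$.
\end{theo}

By \eqref{eq:three}, if the bootstrap is consistent along a sequence of covariances for some fixed $k$, however large, then it is already consistent for $k=3$. The proof works for any norm. The next theorem says when consistency occurs for the maximum norm.

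\begin{theo}[three machines suffice]\label{th:upper}
Fix $k\ge3$, $\kappa\ge1$ and $0\le\mu<1/(1+\kappa)$. There is a constant $C=C(k,\kappa,\mu)$ such that, in the Gaussian location model with any $n\ge1$ and any $\Omega\in\cG(\kappa,d^\mu)$,
\begin{align}
\sup_t\Ee\{\widehat F_k(t)-F(t)\}^2&\le C(\log d)^{-(k-2)/2},\label{eq:var}\\
\sup_{\alpha\in(0,1)}\Ee|F(c_W(\alpha))-\alpha|&\le C(\log d)^{-(k-2)/4}.\label{eq:upper}
\end{align}
\end{theo}

No extreme value limit is assumed. For example, the theorem allows independent groups of $d^\mu$ coordinates, with unknown membership and arbitrary dependence inside each group.

\subsection{Lower Bounds and the Case of Two Machines}\label{sec:lower}

Both the rate and the exponent $1/(1+\kappa)$ in Theorem~\ref{th:upper} are limits of the problem itself. The infima below are over all gradient procedures.

\begin{theo}[lower bounds]\label{th:lower}
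Fix $k\ge2$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\kappa>2$, then already for diagonal covariances,
$$\liminf_{d\to\infty}\ (\log d)^{(k-2)/4}\inf_{\hat c}\cR(\hat c;\cG(\kappa,1))>0.$$
\item[(b)] If $\kappa\ge1$ and $\mu>1/(1+\kappa)$, then, with $c_\alpha>0$ depending only on $\alpha$,
$$\liminf_{d\to\infty}\ \inf_{\hat c}\cR(\hat c;\cG(\kappa,d^\mu))\ge c_\alpha k^{-1/2}.$$
\end{enumerate}
\end{theo}

For $k=2$, part (a) rules out consistency. The condition $\kappa>2$ there cannot be weakened.

\begin{theo}[two machines]\label{th:two}
Let $k=2$, and fix $\alpha\in(0,1)$ and $\kappa,M\ge1$. Then
$$\inf_{\hat c}\cR(\hat c;\cG^\circ(\kappa,M))\to0\qquad\text{if and only if}\qquad\kappa\le2.$$
If $\kappa<2$, this minimax risk is $O(d^{-c})$ for some $c>0$.
\end{theo}

\begin{rem}
With two machines the bootstrap distribution is a point mass, so Theorem~\ref{th:two} needs another method. It counts moderately large coordinates of $\bg_1-\bg_2$ and extrapolates these counts to the level of the maximum, using the known range $[1,\kappa]$ of the variances. For $\kappa>2$, a small group of coordinates with large variance can govern the maximum while remaining hidden in the sampling noise of those counts.
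\end{rem}

\begin{rem}
The lower bounds do not restrict \texttt{n+k-1-grad} with large $n$, because it also uses the individual observations on the master. If $n=1$, or if the observations within a machine may be perfectly dependent, the local means can contain all the data, and the bounds apply to every procedure.
\end{rem}

\subsection{Linear Model}\label{sec:lm}

Let $y=x^\top\thetas+e$ and $\cL(\theta;x,y)=(y-x^\top\theta)^2/2$. We adopt the assumptions of \citet{ycc20}, with $L$ a fixed constant.
\begin{itemize}
\item[\textbf{(A1)}] $\Ee\exp\{(u^\top x)^2/L^2\}\le2$ for all unit vectors $u$, and $\Sigma=\Ee[xx^\top]$ satisfies $\lmin(\Sigma)\ge1/L$.
\item[\textbf{(A2)}] The noise $e$ is independent of $x$, has mean zero and fixed variance $\sigma^2>0$, and satisfies $\Ee\exp(e^2/L^2)\le2$.
\end{itemize}

\begin{theo}[linear model]\label{th:lm}
Assume (A1) and (A2), and fix $k\ge3$ and $\tau\ge1$. If $d\to\infty$ and $n\gg d\log^2d$, then
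\begin{equation}\label{eq:valid}
\begin{split}
\sup_{\alpha\in(0,1)}P\big(\{T\le c_W(\alpha)\}\ominus\{T\le c_\Omega(\alpha)\}\big)&=o(1),\\
\sup_{\alpha\in(0,1)}|P(T\le c_W(\alpha))-\alpha|&=o(1).
\end{split}
\end{equation}
\end{theo}

Thus three machines and one round suffice. For bounded $k$, the theorems of \citet{ycc20} do not cover \texttt{k-grad}, and they cover \texttt{n+k-1-grad} when $n=d^{\gamma_n}$ with $\gamma_n>4$.

\subsection{Generalized Linear Model}\label{sec:glm}

Let $\cL(\theta;x,y)=g(y,x^\top\theta)$, where $g$ is convex and twice differentiable in its second argument. We use the following form of the conditions in \citet{ycc20}, with fixed $L,\Delta>0$.
\begin{itemize}
\item[\textbf{(B1)}] Almost surely, $g''(y,x^\top\thetas)\le L$ and $g''(y,\cdot)$ is $L$-Lipschitz on $[x^\top\thetas-\Delta,x^\top\thetas+\Delta]$.
\item[\textbf{(B2)}] $\|x\|_\infty\le L$ almost surely.
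\item[\textbf{(B3)}] $\nabla\cL(\thetas;Z)$ has mean zero. Its covariance and $\Ee\nabla^2\cL(\thetas;Z)$ have all eigenvalues in $[1/L,L]$.
\item[\textbf{(B4)}] $\Ee\exp(|\bh_l|/L)\le2$ for every coordinate $l$.
\end{itemize}

\begin{theo}[GLM]\label{th:glm}
Assume (B1)--(B4), and fix $k\ge3$ and $\tau\ge1$. If $d\to\infty$ and $n\gg d^5\log d$, then \eqref{eq:valid} holds.
\end{theo}

\begin{rem}
The power $d^5$ is used only to linearize the estimator and the gradients, and we have not optimized it. Both regression theorems follow from Lemma~\ref{lem:transfer}, whose hypotheses concern only machine-level sums and do not require independence within a machine.
\end{rem}

\section{Discussion}

In high dimensions, three local gradients contain enough information to calibrate simultaneous inference, and normalizing the multipliers of \texttt{k-grad} extracts it. The convergence for $k=3$ is slow. Theorem~\ref{th:lower} shows that this is unavoidable for $\kappa>2$, and that each further machine gains exactly a factor $(\log d)^{1/4}$. Our results are theoretical, and we have not run simulations.

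Three questions remain open: the boundary case $\mu=1/(1+\kappa)$, the best exponent in Theorem~\ref{th:two}, and whether two machines suffice for $\kappa\le2$ when the correlation matrix is ill-conditioned.

\appendix

\section{Proofs of Main Results}

Let $Y,Y'$ be independent $\cN(0,\Omega)$ vectors. For $|\rho|\le1$ put $Y^\rho=\rho Y+\sqrt{1-\rho^2}\,Y'$, and define
$$\Gamma_t(\rho)=\cov\big(1\{\|Y\|_\infty\le t\},1\{\|Y^\rho\|_\infty\le t\}\big).$$
The indicator is an even function, so its Hermite expansion contains only even degrees. By Mehler's formula,
\begin{equation}\label{eq:mehler}
\Gamma_t(\rho)=\sum_{i\ge1}\omega_i\rho^{2i},\qquad\omega_i\ge0,\qquad\sum_{i\ge1}\omega_i=F(t)(1-F(t)),
\end{equation}
where $\omega_i$ is the squared $L^2$ norm of the component of degree $2i$. We also write
$$p_l(t)=P(|Y_l|>t),\qquad\nu(t)=\sum_{l=1}^dp_l(t),\qquad\nu_\alpha=\log(1/\alpha).$$
We use the standard bounds $2\bar\Phi(r)\le\ee^{-r^2/2}$ for $r\ge0$ and $\bar\Phi(r)\asymp r^{-1}\ee^{-r^2/2}$ for $r\ge1$. If $\min_l\Omega_{ll}\ge1$, Nazarov's inequality \citep[Lemma~A.1]{cck17}, applied to $(Y,-Y)$, gives
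\begin{equation}\label{eq:naz}
|F(t)-F(t')|\le C\sqrt\ell\,|t-t'|
\end{equation}
with an absolute constant $C$.

\begin{proof}[Proof of Theorem~\ref{th:any}]
The vectors $Y^{(j)}=\sqrt n(\bar Z_j-\thetas)$ are i.i.d.\ $\cN(0,\Omega)$, and $W=\|Y(w)\|_\infty$, where $Y(u)=\sum_ju_jY^{(j)}$. For fixed unit vectors $u,u'$, the pair $(Y(u),Y(u'))$ has the law of $(Y,Y^{u^\top u'})$. Let $w'$ be an independent copy of $w$ and put $\rho_k=w^\top w'$. Fubini's theorem gives $\Ee\widehat F_k(t)=F(t)$ and
\begin{equation}\label{eq:varid}
\var\widehat F_k(t)=\Ee\Gamma_t(\rho_k)=\sum_{i\ge1}\omega_i\Ee\rho_k^{2i}.
\end{equation}
Since $\rho_2^2=1$, we have $v_2=1$.

For $k\ge3$, the variable $\rho_k^2$ is $\mathrm{Beta}(1/2,(k-2)/2)$, with mean $1/(k-1)$. It therefore has the law of $B_1\cdots B_{k-2}$ for independent $B_r\sim\mathrm{Beta}(r/2,1/2)$. Each $B_r$ is at most $1$ and is stochastically at least $B_1$. Hence
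$$(\Ee\rho_3^{2i})^{k-2}\le\Ee\rho_k^{2i}\le\min\{\Ee\rho_3^{2i},1/(k-1)\}.$$
Average over $i$ with weights proportional to $\omega_i$, and apply Jensen's inequality on the left. This proves \eqref{eq:three}. The last claim is Lemma~\ref{lem:quant} with $V=1/(4(k-1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We may assume that $d$ is large. The density of $\rho_k$ is proportional to $(1-\rho^2)^{(k-4)/2}$ on $(-1,1)$. By \eqref{eq:varid} and Lemma~\ref{lem:noise},
$$\var\widehat F_k(t)\le\Ee\,\ee^{-c\ell(1-|\rho_k|)}\lesssim\int_0^\infty u^{(k-4)/2}\ee^{-c\ell u}\,du\asymp\ell^{-(k-2)/2}.$$
This is \eqref{eq:var}, and Lemma~\ref{lem:quant} gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $m=k-1$. In each part we construct priors for Lemma~\ref{lem:test}.

\emph{Part (a).} Choose $t$ so that $p=2\bar\Phi(t)$ satisfies $dp=\nu_\alpha/2$. Put
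$$q=2\bar\Phi(t/\sqrt\kappa),\qquad\varepsilon=p/q,\qquad x=t^2/2,\qquad b=1-1/\kappa\in(1/2,1).$$
The normal tail bounds give
$$t\asymp\sqrt\ell,\qquad d\ee^{-x}\asymp t,\qquad q=d^{-1/\kappa+o(1)},\qquad\varepsilon\asymp\ee^{-bx},\qquad d\varepsilon^2=d^{2/\kappa-1+o(1)}\to0.$$
Let $\delta=c_0t^{-(m-1)/2}$, with $c_0\le1/2$ to be chosen. Under $\Pi_\pm$, the matrix $\Omega$ is diagonal with independent entries, equal to $\kappa$ with probability $(1\pm\delta)\varepsilon$ and to $1$ otherwise.

The number $K$ of entries equal to $\kappa$ is binomial, so $Kq=(1\pm\delta)\nu_\alpha/2+O_P(\sqrt q)$. Since $F_\Omega(t)=(1-p)^{d-K}(1-q)^K$,
$$-\log F_\Omega(t)=dp+Kq+O(Kp+dp^2+Kq^2)=\nu_\alpha(1\pm\delta/2)+O_P(d^{-c}).$$
As $\delta\gg d^{-c}$, the separation condition of Lemma~\ref{lem:test} holds with $\delta'\asymp\delta$.

It remains to compare $P_+$ and $P_-$. Arrange the $m$ observed vectors as the columns of a $d\times m$ matrix. Under $P_\pm$ its rows are i.i.d., with density $1+(1\pm\delta)\varepsilon(D-1)$ relative to $\cN(0,I_m)$. Here $D=\kappa^{-m/2}\ee^{bU}$, and $U$ is half the squared length of the row. Let $\Ee_0$ denote expectation under $\cN(0,I_m)$, where $U$ is $\mathrm{Gamma}(m/2,1)$. For large $d$, the density of a row under $P_-$ is at least $(1+\varepsilon D)/2$. The $\chi^2$ divergence for one row therefore satisfies
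$$\chi^2_{\rm row}\le8\delta^2\,\Ee_0\frac{\varepsilon^2(D-1)^2}{1+\varepsilon D}\le8\delta^2\big[\varepsilon^2+\Ee_0\min\{\varepsilon D,(\varepsilon D)^2\}\big].$$
Now $\varepsilon D\asymp\ee^{b(U-x)}$. With $\beta=\min\{2b-1,1-b\}>0$,
\begin{align*}
d\,\Ee_0\min\{\varepsilon D,(\varepsilon D)^2\}
&\lesssim d\ee^{-x}\int_0^\infty u^{m/2-1}\ee^{-(u-x)}\min\{\ee^{b(u-x)},\ee^{2b(u-x)}\}\,du\\
&\lesssim t\int_0^\infty u^{m/2-1}\ee^{-\beta|u-x|}\,du\lesssim t\,x^{m/2-1}\asymp t^{m-1}.
\end{align*}
Thus $d\chi^2_{\rm row}\le Cc_0^2$, with $C$ independent of $c_0$, and $\chi^2(P_+,P_-)\le\exp(Cc_0^2)-1$. For small $c_0$, the total variation distance is at most $1/2$. Lemma~\ref{lem:test} bounds the risk below by a multiple of $\delta\asymp\ell^{-(k-2)/4}$.

\emph{Part (b).} We may assume $\mu\le1$. Choose $\eta\in(0,1)$ with $\kappa(1-\eta)\mu>1-\mu$, and put $B=\lfloor d^\mu/2\rfloor$. Let $(\zeta_1,\zeta_2)$ be standard bivariate normal with correlation $r$, and let the $\xi_l$ be further independent standard normals. Form two blocks of $B$ coordinates, and set
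$$Y_l=\sqrt\kappa\,\big(\sqrt\eta\,\zeta_i+\sqrt{1-\eta}\,\xi_l\big)\qquad\text{for $l$ in block }i\in\{1,2\}.$$
Split the other coordinates into at most $d/(2B)$ groups of size at most $2B$. All coordinates in a group equal a single standard normal variable, independent of everything else. The correlation matrix is block diagonal with blocks of size at most $2B$. Hence the covariance $\Omega_r$ belongs to $\cG(\kappa,d^\mu)$.

The largest absolute value outside the two blocks is at most $\sqrt{2(1-\mu)\ell}+O_P(1)$. Within either block, both $\max_l\xi_l$ and $-\min_l\xi_l$ equal $\sqrt{2\log B}+o_P(1)$. By the choice of $\eta$,
$$\|Y\|_\infty=\sqrt{2\kappa(1-\eta)\log B}+\sqrt{\kappa\eta}\,\max\{|\zeta_1|,|\zeta_2|\}+o_P(1).$$
Let $H(r)=P(|\zeta_1|\le u,|\zeta_2|\le u)$, where $u>0$ is chosen so that $H(1/2)=\alpha$. At $t=\sqrt{2\kappa(1-\eta)\log B}+\sqrt{\kappa\eta}\,u$, we obtain $F_{\Omega_r}(t)\to H(r)$.

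By \eqref{eq:mehler} in dimension one, $H(r)=H(0)+\sum_{i\ge1}\omega_ir^{2i}$. Here $\omega_1>0$, because $\Ee[(\zeta_1^2-1)1\{|\zeta_1|\le u\}]<0$. For $0<\delta\le1/4$ it follows that
$$H(1/2-\delta)\le\alpha-\omega_1\delta/2,\qquad H(1/2+\delta)\ge\alpha+\omega_1\delta/2.$$
Let $\Pi_\pm$ be the point mass at $\Omega_{1/2\mp\delta}$. Under both priors, the $m$ observed vectors arise from $m$ copies of $(\zeta_1,\zeta_2)$ by the same randomization. The Kullback--Leibler divergence between $P_+$ and $P_-$ is therefore at most $Cm\delta^2$, with $C$ absolute. Take $\delta=c_0k^{-1/2}$ for a small absolute constant $c_0$. Pinsker's inequality and Lemma~\ref{lem:test}, with $\delta'=\omega_1\delta/4$, finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Since $\cG(\kappa,1)\subset\cG^\circ(\kappa,M)$, necessity follows from Theorem~\ref{th:lower}(a). Let $\kappa\le2$ and let $d$ be large. We observe $Y=\sqrt{n/2}\,(\bar Z_1-\bar Z_2)\sim\cN(0,\Omega)$.

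\emph{Step 1: estimating $\nu(t)$.} Let $t\in J=[\sqrt\ell,3\sqrt\ell]$ and $x=t^2/2$. Take $f_x$, $B_x(z)=\sum_ib_iz^i$ and $\varepsilon_x$ from Lemma~\ref{lem:poly}, and put $\varepsilon=\sup_{x\ge\ell/2}\varepsilon_x$. Then $\varepsilon\to0$, and $\varepsilon\lesssim d^{-c}$ if $\kappa<2$. Define
$$\psi_t(u)=\sqrt{u/x}\sum_{0\le i\le x}b_i1\{x-i<u\le x-i+1\},\qquad\widehat\nu(t)=\sum_{l=1}^d\psi_t(Y_l^2/2).$$
Fix $l$, and put $a=1/\Omega_{ll}\in[1/\kappa,1]$ and $A=\sqrt{a/(\pi x)}\,\ee^{-ax}$. The variable $U=Y_l^2/2$ has density $\sqrt{a/(\pi u)}\,\ee^{-au}$. Direct integration gives
\begin{align*}
p_l(t)&=A\int_0^\infty(1+s/x)^{-1/2}\ee^{-as}\,ds=A\,\frac{1-\ee^{-a}}a\,f_x(\ee^a),\\
\Ee\psi_t(U)&=A\,\frac{1-\ee^{-a}}a\,B_x(\ee^a),\qquad\quad
\Ee\psi_t(U)^2\le\sqrt2\,A\sum_ib_i^2\ee^{ai}.
\end{align*}
The first line shows $p_l(t)\asymp A$. Lemmas~\ref{lem:poly} and~\ref{lem:add} now yield, uniformly in $t\in J$,
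\begin{equation}\label{eq:bv}
|\Ee\widehat\nu(t)-\nu(t)|\le C_1\varepsilon\nu(t),\qquad\var\widehat\nu(t)\le C_1\varepsilon^2\nu(t).
\end{equation}

\emph{Step 2: inversion.} The function $\nu$ is decreasing, with $\nu(\sqrt\ell)\to\infty$ and $\nu(3\sqrt\ell)\to0$ uniformly over the class. Let $t_*\in J$ solve $\nu(t_*)=\nu_\alpha$. Our procedure is
$$\hat c=\sqrt\ell+\int_J1\{\widehat\nu(t)>\nu_\alpha\}\,dt,\qquad\text{so that}\qquad|\hat c-t_*|\le\int_J1\{|\widehat\nu(t)-\nu(t)|\ge|\nu(t)-\nu_\alpha|\}\,dt.$$
We claim that
$$P(|\widehat\nu(t)-\nu(t)|\ge|\nu(t)-\nu_\alpha|)\lesssim\min\Big\{1,\frac{\varepsilon^2\nu(t)}{(\nu(t)-\nu_\alpha)^2}\Big\}.$$
If $|\nu(t)-\nu_\alpha|\ge2C_1\varepsilon\nu(t)$, this follows from \eqref{eq:bv} and Chebyshev's inequality. Otherwise $\nu(t)\asymp\nu_\alpha$, and the right side is bounded below by a positive constant.

The Mills ratio inequality gives $-\nu'(t)\ge t\nu(t)/\kappa\ge\sqrt\ell\,\nu(t)/2$ on $J$. Changing variables,
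$$\Ee|\hat c-t_*|\lesssim\frac1{\sqrt\ell}\int_0^\infty\min\Big\{1,\frac{\varepsilon^2v}{(v-\nu_\alpha)^2}\Big\}\frac{dv}v\lesssim\frac\varepsilon{\sqrt\ell}.$$
By \eqref{eq:naz} and Lemma~\ref{lem:pois}, $\Ee|F(\hat c)-\alpha|\lesssim\varepsilon+d^{-c}$ uniformly over the class.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:lm} and~\ref{th:glm}]
In the linear model $\bh=\Sigma^{-1}xe$ and $\Omega=\sigma^2\Sigma^{-1}$. In both models, the eigenvalues of $\Omega$ are bounded above and away from zero, and the coordinates of $\bh$ are uniformly sub-exponential. Multiplying $T$, $W$ and $\bh$ by a common constant, we may assume that $\Omega\in\cG(\kappa,\Lambda)$ for fixed $\kappa,\Lambda$. For large $d$, this class is contained in $\cG(\kappa,d^\mu)$ with $\mu=1/(2+\kappa)$.

We apply Lemma~\ref{lem:transfer} to $S_j=n^{-1/2}\sum_i\bh_{ij}$, where $\bh_{ij}$ is the influence function at $Z_{ij}$. For unit vectors $u,u'\in\R^k$, the pair $(S(u),S(u'))$ is a normalized sum of $n$ i.i.d.\ centered vectors in $\R^{2d}$. Their coordinates have variances at least $1$ and bounded sub-exponential norms. For such sums, Proposition~2.1 of \citet{cck17} bounds the error of Gaussian approximation over all rectangles by $C\{\log^7(dn)/n\}^{1/6}$, with no further condition on the covariance. This bound tends to zero, which proves (C1). Lemmas~\ref{lem:lm} and~\ref{lem:glm} give (C2).
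\end{proof}

\section{Lemmas on Bounding Bootstrap Errors}

\begin{lemma}[noise sensitivity]\label{lem:noise}
Fix $\kappa\ge1$ and $0\le\mu<1/(1+\kappa)$. There is $c>0$ such that, for all large $d$, all $\Omega\in\cG(\kappa,d^\mu)$, all $t$ and all $|\rho|\le1$,
$$\Gamma_t(\rho)\le d^{-c(1-|\rho|)}.$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We may assume that $\Omega$ is invertible. Indeed, replacing $R$ by $(1-s)R+sI$ stays in the class, and the probabilities of rectangles converge as $s\downarrow0$. Since $\mu<(1-\mu)/\kappa$, we can fix $\eta\in(0,1/\ee)$ with
\begin{equation}\label{eq:eta}
\mu+3\eta\le\frac{1-\mu-\eta}{\kappa}\cdot\frac{1-\eta}{1+\eta}.
\end{equation}
Put $t_0=\sqrt{2(1-\mu-\eta)\ell}$. We first bound $\Gamma_t(\eta)$.

\emph{Step 1: $t\le t_0$.} The count $\sum_l1\{|Y_l|>t_0\}$ has mean $\nu(t_0)\ge2d\bar\Phi(t_0)\gtrsim d^{\mu+\eta}/\sqrt\ell$. By Lemma~\ref{lem:add}, its variance is at most $d^\mu\nu(t_0)$. It vanishes with probability $F(t_0)$, so Chebyshev's inequality gives
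$$\Gamma_t(\eta)\le F(t_0)\le d^\mu/\nu(t_0)\lesssim\sqrt\ell\,d^{-\eta}.$$

\emph{Step 2: $t>t_0$.} Let $f(y)$ equal $1$ if $\|y\|_\infty\le t$, equal $0$ if $\|y\|_\infty\ge t+d^{-\eta}$, and be linear in $\|y\|_\infty$ in between. Almost surely,
$$|\partial_lf(Y)|=d^\eta1_{E_l},\qquad E_l=\{t<|Y_l|=\|Y\|_\infty<t+d^{-\eta}\}.$$
The events $E_l$ are disjoint up to null sets. Thus $\pi_l=P(E_l)$ satisfies
$$\sum_l\pi_l\le1,\qquad\max_l\pi_l\le\ee^{-t_0^2/(2\kappa)}=d^{-(1-\mu-\eta)/\kappa}.$$

Write $Y=\Omega^{1/2}\xi$ with $\xi\sim\cN(0,I)$. Let $\varphi(\xi)=f(\Omega^{1/2}\xi)$ have Hermite components $\varphi_i$, and put $D_l(\xi)=(\partial_lf)(\Omega^{1/2}\xi)$, so that $\nabla\varphi=\Omega^{1/2}(D_1,\dots,D_d)^\top$. Let $Q$ be the Ornstein--Uhlenbeck operator that multiplies the component of degree $i$ by $\eta^{i/2}$. Hypercontractivity \citep{nelson73} states that $\|QD\|_{L^2}\le\|D\|_{L^{1+\eta}}$ for every $D$. Using $\lmax(\Omega)\le\kappa d^\mu$, we obtain
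\begin{align*}
\cov(f(Y),f(Y^\eta))&=\sum_{i\ge1}\eta^i\|\varphi_i\|_{L^2}^2\le\sum_{i\ge1}i\eta^{i-1}\|\varphi_i\|_{L^2}^2=\Ee\|Q\nabla\varphi\|_2^2\\
&\le\kappa d^\mu\sum_l\|D_l\|_{L^{1+\eta}}^2=\kappa d^{\mu+2\eta}\sum_l\pi_l^{2/(1+\eta)}\\
&\le\kappa d^{\mu+2\eta}\big(\max_l\pi_l\big)^{(1-\eta)/(1+\eta)}\le\kappa d^{-\eta},
\end{align*}
where the last step is \eqref{eq:eta}.

The map $f\mapsto\cov(f(Y),f(Y^\eta))^{1/2}$ is a seminorm dominated by the $L^2$ norm. By \eqref{eq:naz}, the squared $L^2$ distance between $f(Y)$ and $1\{\|Y\|_\infty\le t\}$ is at most $C\sqrt\ell\,d^{-\eta}$. Hence $\Gamma_t(\eta)\lesssim\sqrt\ell\,d^{-\eta}$ in this case too.

\emph{Step 3: other correlations.} For large $d$ we now have $\Gamma_t(\eta)\le d^{-\eta/2}$ for all $t$. By \eqref{eq:mehler}, the same bound holds for $|\rho|\le\eta$. If $|\rho|>\eta$, write $|\rho|=\eta^a$, where $(1-|\rho|)/\log(1/\eta)\le a\le1$. H\"older's inequality gives
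$$\Gamma_t(\rho)=\sum_i\omega_i(\eta^{2i})^a\le\Gamma_t(\eta)^a\Big(\sum_i\omega_i\Big)^{1-a}\le d^{-a\eta/2}.$$
The lemma follows with $c=\eta/(2\log(1/\eta))$.
\end{proof}

\begin{lemma}[quantiles]\label{lem:quant}
Let $G$ be a random distribution function with $\sup_t\Ee\{G(t)-F(t)\}^2\le V$, and let $\hat c=\inf\{t:G(t)\ge\alpha\}$. Then $\Ee|F(\hat c)-\alpha|\le\sqrt{8V}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
If $F(\hat c)>\alpha+s$, then $G(F^{-1}(\alpha+s))<\alpha$. If $F(\hat c)<\alpha-s$, then $G(F^{-1}(\alpha-s))\ge\alpha$. By Markov's inequality, each event has probability at most $V/s^2$. Finally, $\int_0^\infty\min\{1,2V/s^2\}\,ds=\sqrt{8V}$.
\end{proof}

\begin{lemma}[non-Gaussian gradients]\label{lem:transfer}
Let $k,\kappa,\mu,\Omega$ be as in Theorem~\ref{th:upper}. Let $S_1,\dots,S_k$ be random vectors in $\R^d$ with average $\bar S$, independent of the multipliers. Write $S(u)=\sum_ju_jS_j$ and $Y(u)=\sum_ju_jY^{(j)}$, with $Y^{(j)}$ i.i.d.\ $\cN(0,\Omega)$. Suppose that:
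\begin{itemize}
\item[\rm(C1)] For some $\delta_d\to0$, all $t$ and all unit vectors $u,u'\in\R^k$,
$$\big|P(\|S(u)\|_\infty\vee\|S(u')\|_\infty\le t)-P(\|Y(u)\|_\infty\vee\|Y(u')\|_\infty\le t)\big|\le\delta_d.$$
\item[\rm(C2)] $\|\sqrt N(\ttheta-\thetas)-\sqrt k\,\bar S\|_\infty+\max_j\|\sqrt n\,\tT(\bg_j-\bar\bg)+S_j-\bar S\|_\infty=o_P(\ell^{-1/2})$.
\end{itemize}
Then \eqref{eq:valid} holds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $G(t)=P_w(\|S(w)\|_\infty\le t)$, with quantiles $c_S(\alpha)$. By (C1) and Fubini's theorem, the first two moments of $G(t)$ are within $\delta_d$ of their Gaussian counterparts. Therefore \eqref{eq:var} gives
$$\sup_t\Ee\{G(t)-F(t)\}^2\le C\ell^{-(k-2)/2}+3\delta_d\to0.$$
By (C2), $W$ and $\|S(w)\|_\infty$ differ by $o_P(\ell^{-1/2})$ uniformly in $w$. The same is then true of $c_W(\alpha)$ and $c_S(\alpha)$, uniformly in $\alpha$. Lemma~\ref{lem:quant} and \eqref{eq:naz} imply
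\begin{equation}\label{eq:cal}
\sup_\alpha\Ee|F(c_W(\alpha))-\alpha|\to0.
\end{equation}

Next apply (C1) with $u=u'=k^{-1/2}(1,\dots,1)$. Together with (C2) and \eqref{eq:naz}, it shows that $F(T)$ converges to the uniform law on $(0,1)$, and hence does so in Kolmogorov distance. On the symmetric difference in \eqref{eq:valid}, $T$ lies between the two critical values. For any $s>0$, that event thus has probability at most
$$P(|F(T)-\alpha|\le s)+P(|F(c_W(\alpha))-\alpha|>s)\le2s+o(1),$$
uniformly in $\alpha$, by \eqref{eq:cal}. This proves the first line of \eqref{eq:valid}. The second follows because $P(T\le c_\Omega(\alpha))=P(F(T)\le\alpha)$.
\end{proof}

\section{Lemmas on Bounding Linearization Errors}

In this section $S_j=n^{-1/2}\sum_i\bh_{ij}$ and $r=\sqrt{d/n}$.

\begin{lemma}\label{lem:lm}
Condition (C2) holds under the assumptions of Theorem~\ref{th:lm}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lm}]
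Put $H_j=n^{-1}\sum_ix_{ij}x_{ij}^\top$ and $\xi_j=n^{-1}\sum_ix_{ij}e_{ij}$, with averages $\bar H$ and $\bar\xi$. Then $S_j=\sqrt n\,\Sigma^{-1}\xi_j$ and $\bg_j=H_j(\btheta-\thetas)-\xi_j$. For sub-Gaussian rows, $\max_j\|H_j-\Sigma\|_2=O_P(r)$ \citep[Proposition~2.1]{vershynin12}. Since $r\to0$, we also have $\|H_1^{-1}-\Sigma^{-1}\|_2=O_P(r)$. The iteration reads
$$\ttheta^{(0)}-\thetas=H_1^{-1}\xi_1,\qquad\ttheta^{(t)}-\thetas=(I-H_1^{-1}\bar H)(\ttheta^{(t-1)}-\thetas)+H_1^{-1}\bar\xi.$$
By induction, $\btheta-\thetas=\sum_jB_j\xi_j$, where the matrices $B_j$ depend only on the design and $\|B_j\|_2=O_P(1)$. Moreover,
\begin{align*}
\ttheta-\thetas-\Sigma^{-1}\bar\xi&=(I-H_1^{-1}\bar H)(\btheta-\thetas)+(H_1^{-1}-\Sigma^{-1})\bar\xi,\\
\tT(\bg_j-\bar\bg)+\Sigma^{-1}(\xi_j-\bar\xi)&=H_1^{-1}(H_j-\bar H)(\btheta-\thetas)+(\Sigma^{-1}-H_1^{-1})(\xi_j-\bar\xi).
\end{align*}
Each right side has the form $\sum_{j'}A_{j'}\xi_{j'}$, with $A_{j'}$ depending only on the design and $\|A_{j'}\|_2=O_P(r)$. Given the design, each coordinate of $\sqrt nA_{j'}\xi_{j'}$ is centered and sub-Gaussian, with variance proxy at most $C\|A_{j'}\|_2^2\|H_{j'}\|_2$. A union bound shows that the left side of (C2) is $O_P(r\sqrt\ell)$. This is $o_P(\ell^{-1/2})$ because $n\gg d\ell^2$.
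\end{proof}

\begin{lemma}\label{lem:glm}
Condition (C2) holds under the assumptions of Theorem~\ref{th:glm}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:glm}]
Let $H=\Ee\nabla^2\cL(\thetas;Z)$ and $s=d^2/\sqrt n\to0$. Computing second moments, with the Frobenius norm for the matrix, gives
$$\|\nabla\cL_j(\thetas)\|_2=O_P(r),\qquad\|\nabla^2\cL_j(\thetas)-H\|_2=O_P(d/\sqrt n).$$
Fix $K>0$. If $\|\theta-\thetas\|_2\le Kr$, then $|x^\top(\theta-\thetas)|\le LK\sqrt d\,r\le\Delta$ for large $d$. By (B1) and (B2), $\|\nabla^2\cL_j(\theta)-\nabla^2\cL_j(\thetas)\|_2\le CKd^{3/2}r=CKs$. Thus $\|\nabla^2\cL_j(\theta)-H\|_2=O_P(s)$ uniformly on this ball.

In particular, with probability tending to one, $\nabla^2\cL_1\succeq I/(2L)$ on the ball. On that event, $\cL_1(\theta)>\cL_1(\thetas)$ on its boundary whenever $Kr>4L\|\nabla\cL_1(\thetas)\|_2$. As $K$ is arbitrary, convexity gives $\|\ttheta^{(0)}-\thetas\|_2=O_P(r)$.

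For any random $\theta$ with $\|\theta-\thetas\|_2=O_P(r)$, the Hessian bound gives $\nabla\cL_j(\theta)=\nabla\cL_j(\thetas)+H(\theta-\thetas)+O_P(rs)$ and $\nabla^2\cL_1(\theta)^{-1}=H^{-1}+O_P(s)$. Hence, in Euclidean norm,
\begin{equation}\label{eq:lin}
\nabla^2\cL_1(\theta)^{-1}\nabla\cL_j(\theta)=\theta-\thetas-S_j/\sqrt n+O_P(rs).
\end{equation}
Averaging over $j$ and using induction, $\ttheta^{(t)}-\thetas=\bar S/\sqrt n+O_P(rs)=O_P(r)$ for $1\le t\le\tau$. Taking $\theta=\btheta$ in \eqref{eq:lin} and centering over $j$ handles the second term of (C2). The left side of (C2) is therefore $O_P(\sqrt n\,rs)=O_P(d^{5/2}/\sqrt n)=o_P(\ell^{-1/2})$.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:add}
For $Y\sim\cN(0,\Omega)$ and square-integrable $\phi_l(Y_l)$,
$$\var\sum_l\phi_l(Y_l)\le\lmax(R)\sum_l\var\phi_l(Y_l).$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
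This fact is standard. Let $a_i\in\R^d$ collect the coefficients of the $i$th normalized Hermite polynomial in the functions $z\mapsto\phi_l(\Omega_{ll}^{1/2}z)$. The left side equals $\sum_{i\ge1}a_i^\top R^{\circ i}a_i$, where $R^{\circ i}$ is the entrywise power. By the Schur product theorem, $\lmax(R)I-R^{\circ i}=(\lmax(R)I-R)\circ R^{\circ(i-1)}\succeq0$. Finally, $\sum_{i\ge1}\|a_i\|_2^2=\sum_l\var\phi_l(Y_l)$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\Pi_\pm$ be priors on a class $\cG\subset\cG(\kappa,d)$. Let $P_\pm$ be the law of $k-1$ vectors that are i.i.d.\ $\cN(0,\Omega)$ given $\Omega\sim\Pi_\pm$. Suppose that $P_+$ and $P_-$ are within total variation distance $1/2$, and that for some $t$ and $\delta'>0$, which may depend on $d$,
$$\Pi_+(F_\Omega(t)\le\alpha-\delta')\to1,\qquad\Pi_-(F_\Omega(t)\ge\alpha+\delta')\to1.$$
Then $\inf_{\hat c}\cR(\hat c;\cG)\ge(1/4-o(1))\delta'$.
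\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
After an orthogonal transformation and rescaling, the local means are equivalent to the overall mean $\bar Z\sim\cN(\thetas,\Omega/N)$ together with $k-1$ independent $\cN(0,\Omega)$ contrasts. Given $\Omega$, draw $\thetas\sim\cN(0,\kappa dI-\Omega/N)$, which is possible as $\lmax(\Omega)\le\kappa d$. Then $\bar Z\sim\cN(0,\kappa dI)$ is independent of $\Omega$ and of the contrasts. The two laws of the local means are therefore within total variation distance $1/2$.

It follows that the probability of $\hat c\le t$ under $\Pi_+$ and the probability of $\hat c>t$ under $\Pi_-$ sum to at least $1/2$. Outside events of probability $o(1)$, each of these outcomes forces $|F_\Omega(\hat c)-\alpha|\ge\delta'$. The maximal risk is at least the average of the two Bayes risks.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $1\le\kappa\le2$. For $x\ge1$ and $\operatorname{Re}z>1$, put
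$$f_x(z)=\frac{z\log z}{z-1}\int_0^\infty(1+s/x)^{-1/2}z^{-s}\,ds.$$
There are real polynomials $B_x(z)=\sum_{0\le i\le x}b_iz^i$, measurable in $x$, and positive numbers $\varepsilon_x\to0$ as $x\to\infty$, such that
$$\sup_{\ee^{1/\kappa}\le z\le\ee}|B_x(z)-f_x(z)|\le\varepsilon_x,\qquad\sum_ib_i^2\ee^i\le\varepsilon_x^2.$$
If $\kappa<2$, one can take $\varepsilon_x=C\ee^{-cx}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $\mathcal I=[\ee^{1/\kappa},\ee]$ and $\mathcal D=\{|z|\le\sqrt\ee\}$. The sum $\sum_ib_i^2\ee^i$ is the mean of $|B_x|^2$ over the circle $\partial\mathcal D$. The set $\mathcal D\cup\mathcal I$ is compact with connected complement. By Mergelyan's theorem \citep[Chapter~20]{rudin87}, every function continuous on this set and holomorphic in its interior is a uniform limit of polynomials. If the function commutes with conjugation, the polynomials can be taken real.

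\emph{Case $\kappa=2$.} The two sets meet only at $\sqrt\ee$. Uniformly on $\mathcal I$, $f_x(z)\to f_\infty(z)=z/(z-1)$. Extend $f_\infty$ from $\mathcal I$ to $\mathcal D$ by
$$f_\infty(\sqrt\ee)\Big(\frac{z+\sqrt\ee}{2\sqrt\ee}\Big)^r,$$
where $r$ is a positive integer. The extension is continuous, and its mean square on $\partial\mathcal D$ tends to zero as $r\to\infty$. Hence, for each $\varepsilon>0$, a single polynomial satisfies both bounds with $\varepsilon$ for all large $x$. Letting $\varepsilon$ decrease slowly enough along a sequence gives the claim.

\emph{Case $\kappa<2$.} The two sets are disjoint. Fix a real polynomial $Q$ with $|Q|\le1/8$ on $\mathcal D$ and $|1-Q|\le1/8$ on $\mathcal I$. The polynomial
$$A_r=\sum_{r/2<i\le r}\binom riQ^i(1-Q)^{r-i}$$
satisfies $|A_r|\le2^r(9/64)^{r/2}=(3/4)^r$ on $\mathcal D$, and likewise $|1-A_r|\le(3/4)^r$ on $\mathcal I$.

The functions $f_x$ are holomorphic and bounded on $\{|z-\ee|\le3/2\}$, uniformly in $x$. Let $P_j$ be the Taylor polynomial of $f_x$ at $\ee$ of degree $j$. We have $|z-\ee|\le6/5$ on $\mathcal I$ and $|z-\ee|\le9/2$ on $\mathcal D$. Cauchy's estimates therefore give $|P_j-f_x|\le C(4/5)^j$ on $\mathcal I$ and $|P_j|\le C3^j$ on $\mathcal D$. Since $3(3/4)^5<4/5$, the polynomial $B_x=P_jA_{5j}$ satisfies both bounds with $\varepsilon_x=C(4/5)^j$. Its degree is at most $x$ for $j=\lfloor x/(1+5\deg Q)\rfloor$.
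\end{proof}

\begin{lemma}\label{lem:pois}
Fix $M\ge1$ and $\alpha\in(0,1)$. If $\Omega\in\cG^\circ(2,M)$, $t\in[\sqrt\ell,3\sqrt\ell]$ and $\nu(t)=\nu_\alpha$, then $|F(t)-\alpha|\le Cd^{-c}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pois}]
We use the normal comparison argument of \citet{berman64}. Put $q_l=\exp\{-t^2/(2\Omega_{ll})\}$. Then $d^{-9/2}\le q_l\le d^{-1/4}$ and $\sum_lq_l\lesssim\sqrt\ell\,\nu(t)\lesssim\sqrt\ell$. The eigenvalue bounds give $|R_{ll'}|\le1-1/M$ for $l\ne l'$, and $\sum_{l'}R_{ll'}^2=(R^2)_{ll}\le M$.

Standardize the coordinates, and move the correlation matrix along $(1-s)I+sR$, $0\le s\le1$. The derivative of a normal density in the $(l,l')$ correlation equals its mixed second derivative in coordinates $l$ and $l'$. Integrating this over the rectangle gives four terms, each bounded by the bivariate marginal density at a corner. At correlation $\rho$, that density is at most $(2\pi)^{-1}(1-\rho^2)^{-1/2}(q_lq_{l'})^{1/(1+|\rho|)}$. Consequently,
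$$\Big|F(t)-\prod_l(1-p_l(t))\Big|\le\sqrt M\sum_{l\ne l'}|R_{ll'}|(q_lq_{l'})^{1/(1+|R_{ll'}|)}.$$
By the Cauchy--Schwarz inequality, the pairs with $|R_{ll'}|\le1/100$ contribute to the sum at most
$$d^{9/100}\sum_lq_l\sum_{l'}|R_{ll'}|q_{l'}\le d^{9/100}\sqrt M\Big(\sum_lq_l\Big)\Big(\sum_lq_l^2\Big)^{1/2}\lesssim\ell^{3/4}d^{9/100-1/8}.$$
Each $l$ has at most $10^4M$ partners with $|R_{ll'}|>1/100$. With $\gamma=2/(2-1/M)>1$, such a pair contributes at most $(q_l^\gamma+q_{l'}^\gamma)/2$. Together these pairs contribute $O(\sum_lq_l^\gamma)=O(\sqrt\ell\,d^{-(\gamma-1)/4})$. Finally,
$$\Big|\prod_l(1-p_l(t))-\ee^{-\nu(t)}\Big|\le\sum_lp_l(t)^2\le\nu_\alpha d^{-1/4},$$
and $\ee^{-\nu(t)}=\alpha$.
\end{proof}

\end{document}
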